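# Near-optimal Regret for MDPs That Change without Notice

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much it is worth to a reinforcement learner to be told when its environment changes. Let a Markov decision process (MDP) with $S$ states and $A$ actions pass through $\ell$ periods, where period $i$ has length $T_i$ and diameter $D_i\le D$. Even a learner that is told the periods can be forced to suffer regret of order $\sum_i\sqrt{D_iSAT_i}$. We present an algorithm that knows neither the periods, nor their number, nor any diameter, and has regret
$$\tilde O\Big(\sum_i\sqrt{D_iSAT_i}+\ell D^3S^6A^3\Big).$$
In particular, the minimax regret after $T$ steps is $\tilde\Theta(\sqrt{DSA\ell T})$ once $T/\ell$ exceeds a polynomial in $D,S,A$. In this range the best previous bound was larger by a factor $\sqrt{DS}$ and required knowledge of $D$ or $\ell$.

The main step is a method for *checking* an MDP. Given an old model of diameter $D$, a single stationary policy verifies that the optimal average reward has not grown by more than $\varepsilon$. For every $\varepsilon\le1$ this takes $\tilde O(DSA/\varepsilon^2)$ steps and, if nothing has changed, costs regret $\tilde O(DSA/\varepsilon)$.

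**Keywords:** undiscounted reinforcement learning, changing Markov decision process, regret, diameter, change detection

## 1. Introduction

Consider a Markov decision process (MDP) $M$ with $S\ge2$ states and $A\ge2$ actions. Playing the pair $z=(s,a)$, that is, action $a$ in state $s$, yields a reward in $[0,1]$ with mean $\bar r(z)$ and a next state with distribution $p_z$. The *diameter* $D(M)$ of Jaksch et al. (2010) is the maximum, over ordered pairs of states, of the least expected number of steps needed to get from the first to the second. All MDPs in which the learner operates will have finite diameter, so their optimal average reward $\rho^*(M)$ is the same from all states.

**Definition 1** *A* changing MDP *is a partition of $\{1,\dots,T\}$ into $\ell$ intervals, called* periods*, together with MDPs $M_1,\dots,M_\ell$ on common states and actions, all fixed in advance. The steps of period $i$ are governed by $M_i$. We write $T_i$ for the length of period $i$, and set $D_i:=D(M_i)$ and $D:=\max_iD_i$. The* regret *of a learner that collects rewards $r_1,\dots,r_T$ is*
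$$\Delta:=\sum_{i=1}^{\ell}T_i\,\rho^*(M_i)-\sum_{t=1}^Tr_t .$$

Jaksch et al. (2010) introduced this setting. They also proved a lower bound of order $\sqrt{DSAT}$ for a fixed MDP, which is now known to be tight up to logarithms for large $T$. A learner that is told when the changes occur can start afresh in each period. For long periods its optimal regret is therefore of order
$$\sum_{i=1}^\ell\sqrt{D_iSAT_i}.\tag{1}$$

*How much of this is lost when the learner is not told?* One might expect to lose a power of $S$ or $D$, for two reasons. First, an uninformed learner has to keep probing parts of the MDP that it believes to be bad. If a probe costs $c$, then balancing the probes against the delay in noticing changes gives regret about $\sqrt{c\ell T}$. The start-up cost of a learning algorithm, usually a lower-order term, thus enters the leading term. The best start-up cost known is $DS^2A$, whereas (1) calls for $c\approx DSA$. Second, (1) charges each period for its own diameter only, although the learner does not know which diameter it currently faces.

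We show that nothing is lost, apart from logarithmic factors and a cost per change that is polynomial in $D,S,A$. The reason is that a probe need not learn the MDP again. It only has to confirm an old upper bound on $\rho^*$, and this can be done at cost $\tilde O(DSA)$.

### 1.1 Relation to Previous Work

For changing MDPs with known $\ell$, Jaksch et al. (2010) obtain regret $\tilde O(\ell^{1/3}T^{2/3}DS\sqrt A)$ by restarting their algorithm UCRL2. Sliding windows (Gajane et al., 2018) give the same exponents of $\ell$ and $T$. Gradual changes are treated by Ortner et al. (2019) and Cheung et al. (2020), and abrupt changes in episodic MDPs by Gerogiannis et al. (2026).

The closest work is that of Wei and Luo (2021). They achieve $\tilde O(DS\sqrt{A\ell T})$ if $D$ or $\ell$ is known, and incur an additional term of order $T^{3/4}$ otherwise. Their results also cover gradual changes, which ours do not, and their bound is the better one when periods are short.

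For a fixed MDP, the optimal leading term is attained by Zhang and Ji (2019), Boone and Zhang (2024), and Zamir et al. (2026). The last of these has lower-order term $DS^2A$, and we use it as a subroutine. Combining it with the reduction of Wei and Luo would not give (1). That reduction turns a bound $c_1\sqrt T+c_2$ into $(c_1+c_2/c_1)\sqrt{\ell T}$, which here is $S\sqrt{DSA\ell T}$.

Several of our tools are borrowed. Starting tests of many lengths at random times is an idea of Auer et al. (2019) and Chen et al. (2019), and our two reward-based alarms follow Wei and Luo (2021). For bandits, a bound that sums square roots of period lengths was shown by Suk and Kpotufe (2022). Our checking policy is an MDP version of inverse gap weighting (Abe and Long, 1999). It comes from a logarithmic barrier on state-action frequencies, as used for episodic MDPs by Lee et al. (2020). Its test statistic is a betting martingale (see Waudby-Smith and Ramdas, 2024). Collecting samples with the help of a regret minimizer is an idea found in Tarbouriech et al. (2021).

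## 2. Results

Our algorithm RECHECK receives the sets of states and actions, the horizon $T$, and a confidence parameter $\delta\in(0,1)$. The notation $\tilde O$ hides a fixed power of $\log(SAT/\delta)$.

**Theorem 2** *In every changing MDP and from every initial state, with probability at least $1-\delta$ the regret of* RECHECK *satisfies*
$$\Delta=\tilde O\Big(\sum_{i=1}^{\ell}\sqrt{D_iSAT_i}+\ell D^3S^6A^3\Big).$$

Knowledge of $T$ can be removed by the doubling trick, which cuts each period into logarithmically many pieces.

**Corollary 3** *If $T\ge\ell D^5S^{11}A^5$, then with probability at least $1-\delta$ the regret of* RECHECK *is $\tilde O(\sqrt{DSA\ell T})$.*

The dependence on $S$ rests on the next theorem. Two MDPs are called *$\alpha$-close* if, for every pair $z$, their mean rewards differ by at most $\alpha$ and their transition distributions differ by at most $\alpha$ in 1-norm.

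**Theorem 4** *Let $\hat M$ be a given MDP with $D(\hat M)\le H$. Let $\varepsilon\in(0,1]$, $\iota\ge1$, and let $m\ge10^5\,\iota HSA/\varepsilon^2$ be an integer. There is a procedure* CHECK *that plays one stationary randomized policy for $m$ steps and then passes or fails, with the following properties from every initial state.*

*(a) In any MDP $M$ with $\rho^*(M)>\rho^*(\hat M)+\varepsilon$, it passes with probability at most $2^{-\iota}$.*

*(b) In any MDP that is $\frac{\varepsilon}{4000HSA}$-close to $\hat M$, with probability at least $1-3SA\,2^{-\iota}$ it passes and*
$$\sum_{t\le k}\big(\rho^*(\hat M)-r_t\big)\le\varepsilon m\quad\text{for all }k\le m.$$

No term in Theorem 4 is quadratic in $S$. Moreover, part (a) needs no bound on the diameter of $M$ and no similarity between $M$ and $\hat M$.

Finally, applying the lower bound of Jaksch et al. (2010) period by period shows that the leading term of Theorem 2 is optimal.

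**Theorem 5** *Let $S,A\ge10$, and let $D_i\ge20\log_AS$ and $T_i\ge D_iSA$ for all $i$. For every algorithm, even one that knows these numbers, there is a changing MDP with period lengths $T_i$ and diameters at most $D_i$ in which*
$$\mathbb E[\Delta]=\Omega\Big(\sum_i\sqrt{D_iSAT_i}\Big).$$

## 3. The RECHECK Algorithm

RECHECK works in *epochs*. An epoch begins by estimating a model $\hat M$ together with the order $d$ of its diameter. It continues with *phases* of growing length, in which an algorithm for fixed MDPs is interrupted at random times by *tests*. Short tests use CHECK. Long tests can afford to learn from scratch. An *alarm* ends the epoch.

We fix
$$\iota:=\lceil10\log_2(SAT/\delta)\rceil,\qquad\Lambda:=C\iota^{C},\qquad Q(d):=\Lambda d^3S^6A^3,\qquad\alpha(d):=\frac1{16000\,dS^2A},$$
where $C$ is a sufficiently large absolute constant divisible by 4. We assume $T\ge Q(1)$, as Theorem 2 is trivial otherwise. A statement holds *with high probability* if it fails with probability $O(\iota S^2AT)\,2^{-\iota}$.

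The three lemmas of this section concern runs of at most $4T$ steps in a fixed MDP, from an arbitrary initial state. They are proved in Appendix B.

### 3.1 Learning a Fixed MDP

The following lemma is a consequence of the results of Zamir et al. (2026).

**Lemma 6** *There are an absolute constant $c$ and an algorithm* LEARN$(H,m)$*, running for $m\ge2$ steps, with the following property. If $D(M)\le H$, then with high probability its regret is at all times at most*
$$c\,\iota^c\big(\sqrt{HSAm}+HS^2A\big)$$
*in absolute value.*

### 3.2 Surveys

The procedure SURVEY$(d)$ takes $Q(d)$ steps. For each pair $z$ in turn, it runs LEARN$(d,Q(d)/(SA))$ with artificial reward 1 for $z$ and 0 for all other pairs. Let
$$N:=\lceil2(S+\iota)/\alpha(d)^2\rceil.$$
If every pair has been played at least $N$ times, the survey forms the empirical MDP $\hat M$ from the first $N$ true rewards and transitions of each pair. It *accepts* if this is the case and $D(\hat M)\le2d$.

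**Lemma 7** *With high probability,* SURVEY$(d)$ *behaves as follows in an MDP $M$. If $D(M)\le d$, it accepts. If it accepts, then $\hat M$ is $\alpha(d)$-close to $M$ and $D(M)\le4d$.*

### 3.3 Tests

Let $d\ge1$ be a power of two, and let $\hat M$ be a model with $D(\hat M)\le2d$. We say that $(\hat M,d)$ *fits* $M$ if the two MDPs are $\alpha(d)$-close and $D(M)>d/2$. Set
$$G:=\Lambda dSA,\qquad R:=8d\iota,\qquad n_0:=\lceil\log_2S\rceil.$$
Each *level* $j\ge0$ has an accuracy, a length and a regret budget:
$$\varepsilon_j:=2^{-j},\qquad m_j:=4^jG,\qquad b_j:=2^jG=\varepsilon_jm_j=\sqrt{Gm_j}.$$

A *trip* to a state $s$ follows a stationary policy that is fastest for reaching $s$ in $\hat M$. The trip ends on arrival, and fails if it has not arrived after $R$ steps. The procedure TEST$(j)$ has three parts and stops as soon as anything in it fails.

1. Run SURVEY$(d')$ for $d'=1,2,4,\dots$ as long as $d'\le d/8$ and $8Q(d')\le b_j$. Fail if one of these surveys accepts.
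2. If $j<n_0$, run CHECK for $\hat M$ with $H=2d$, $\varepsilon=\varepsilon_j/2$ and $m=m_j/4$, and *report* $\rho^*(\hat M)$. If $j\ge n_0$, then for each ordered pair of states $(s,s')$ make, $\iota$ times, a trip to $s$ followed by a trip to $s'$. Then run LEARN$(2R,m_j/4)$ and *report* its average reward.
3. Make a trip to the state in which the test began.

**Lemma 8** *In any MDP $M$,* TEST$(j)$ *takes at most $m_j$ steps, and with high probability the following hold.*

*(a) If $(\hat M,d)$ fits $M$, the test does not fail, reports at most $\rho^*(M)+\varepsilon_j/2$, and has regret in $[-b_j,b_j]$ at all times.*

*(b) The test fails or reports at least $\rho^*(M)-\varepsilon_j/2$.*

*(c) If a power of two $d'$ satisfies $D(M)\le d'\le d/8$ and $8Q(d')\le b_j$, the test fails within $2Q(d')$ steps.*

### 3.4 Epochs and Phases

Figure 1 shows the complete algorithm. Running procedures are kept on a stack. Since a test that does not fail ends where it began, an interrupted procedure always resumes in the state in which it was interrupted.

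> **Repeat** the following epoch until step $T$.
>
> **Find a model:**
>
> 1. For rounds $u=1,2,\dots$, and within a round for $d=1,2,4,\dots$ with $Q(d)\le2^u$, run SURVEY$(d)$ a total of $\lfloor2^u/Q(d)\rfloor$ times. Stop at the first acceptance, keep its $d$ and $\hat M$, and set $\hat\rho:=\rho^*(\hat M)$.
>
> **For** phases $n=n_0,n_0+1,\dots$ **do**
>
> 2. Set $\tilde\rho:=\hat\rho+6\iota\varepsilon_n$. Let the stack consist of a new copy of LEARN$(2R,m_n)$.
> 3. For $m_n$ steps:
>    - For each $j=0,\dots,n$ independently, push a new TEST$(j)$ with probability $q_j:=1/(16\cdot2^{n+j}G)$.
>    - Let the top procedure take one step, and remove it if it has finished.
>    - Raise an **alarm** and end the epoch if a test fails, if a TEST$(j)$ reports more than $\tilde\rho+\varepsilon_j/2$, or if the sum of $\tilde\rho-r_t$ over the phase exceeds $15\iota b_n$.
> 4. Set $\hat\rho$ to the average reward of the phase.

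*Figure 1: The RECHECK algorithm.*

A completed nonempty round $u$ lasts at least $2^{u-1}$ steps, and $m_{n_0}\le Q(d)$. Hence every round and phase that is started has $2^u\le4T$ and $m_n\le4T$. In particular, $u\le\iota$ and $n+1\le\iota$.

## 4. Analysis of RECHECK (Proofs of Theorem 2 and Corollary 3)

We first outline the argument. Section 4.1 transfers the lemmas above to changing MDPs. Section 4.2 shows that alarms are only caused by changes. Section 4.3 bounds the time for which a detectable change can escape the tests. Section 4.4 uses this to bound the regret of a phase in terms of the estimate $d$. Section 4.5 uses it once more to replace $d$ by the true diameters, and Section 4.6 sums the bounds.

### 4.1 Dealing with Interruptions and Failure Events

Give each survey of Step 1, each learner of Step 2 and each test a private source of randomness, which generates its random choices and the outcomes of its own steps. Its *ideal run* is the uninterrupted run that this source produces in the MDP of the period in which the procedure was started. As long as that period lasts, the actual steps of the procedure form an initial part of its ideal run.

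Conditionally on the history at the start of a procedure, Lemmas 6–8 apply to its ideal run. We assume from now on that their conclusions hold for all ideal runs. We also assume the high-probability statements about the starting times of tests that are made below. Altogether these are $O(\iota T)$ events. The probability that one of them fails is $O(\iota^2S^2AT^2)\,2^{-\iota}$, which is at most $\delta$ because $T\ge\Lambda$.

### 4.2 There Are No False Alarms

Consider an epoch that starts in period $i$, and write $\rho^*=\rho^*(M_i)$. We claim that it raises no alarm during that period.

If Step 1 ends within the period, then $(\hat M,d)$ fits $M_i$ by Lemma 7. Indeed, either $d=1$ or SURVEY$(d/2)$ has been rejected, so $D_i>d/2$. By (11) in Appendix B, the first phase starts with
$$|\hat\rho-\rho^*|\le6\iota\varepsilon_n.\tag{2}$$

Suppose that (2) holds at the start of phase $n$. The number $Z_j$ of level-$j$ tests scheduled in the phase is binomial with mean $2^{n-j}/16$. Since $\mathbb E[2^{Z_j}]\le e^{\mathbb E[Z_j]}$, with high probability $Z_j\le2^{n-j}/8+\iota$ for all $j$.

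The learner at the bottom of the stack has absolute regret at most $b_n$, by Lemma 6 and (12). Together with Lemma 8(a), this bounds the absolute regret of the phase, at all times within the period, by
$$b_n+\sum_{j\le n}Z_jb_j\le\Big(1+\frac{n+1}8+2\iota\Big)b_n\le3\iota b_n.\tag{3}$$

By (2) we have $\rho^*\le\tilde\rho\le\rho^*+12\iota\varepsilon_n$. So no test causes an alarm, and the sum of $\tilde\rho-r_t$ never exceeds $15\iota b_n$. If the phase is completed within the period, (3) gives (2) for phase $n+1$. The claim follows by induction.

Thus at most one epoch starts in each period, and *each period meets at most two epochs*.

### 4.3 How Long a Change Can Escape the Tests

Fix a phase $n$, and imagine that the tests for all its $m_n$ steps are scheduled at its start. Let $j\le n$, and let $w\le2m_j$ be a multiple of 4. Consider a family of disjoint intervals of length $w$ in the phase, called *blocks*, which is determined before the tests are scheduled.

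Call a block *served* if a level-$j$ test starts in its first quarter, and the lengths $m_{j'}$ of all other tests starting in the block sum to at most $w/4$. Only those other tests can lie above it on the stack. Unless the epoch ends first, this test therefore finishes, or takes at least $w/2$ steps, inside the block.

**Lemma 9** *Suppose that the epoch cannot continue beyond a served block of the family. Then with high probability the total length $L$ of the blocks that are executed completely satisfies*
$$\varepsilon_jL\le258\,\iota b_n.$$

**Proof** As $q_jw/4\le1$, a level-$j$ test starts in the first quarter of a given block with probability at least $q_jw/8$. Condition on the time of the first such start. The expected total length of the other tests in the block is at most
$$w\sum_{j'\le n}q_{j'}m_{j'}=\frac w{16}\sum_{j'\le n}2^{j'-n}\le\frac w8.$$
By Markov's inequality, the block is served with probability at least $q_jw/16$.

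Different blocks are served independently. So with high probability one of the first $\lceil16\iota/(q_jw)\rceil$ blocks is served, if there are that many. Then $L\le16\iota/q_j+w$. It remains to note that $\varepsilon_j/q_j=16b_n$ and $\varepsilon_jw\le2b_n$. ∎

### 4.4 The Regret of a Phase

Consider any phase $n$ of any epoch. The model $\hat M$ may now be arbitrarily wrong. Let $t_i$ be the number of executed steps of the phase that lie in period $i$, and let $e_i:=\rho^*(M_i)-\tilde\rho$. By the last alarm condition, the regret of the phase is at most
$$O(\iota b_n)+\sum_ie_it_i.$$

Periods with $e_i\le\varepsilon_n$ contribute at most $b_n$ to the sum. Assign every other period to the level $j\le n$ with $\varepsilon_j<e_i\le2\varepsilon_j$. Cut its intersection with the $m_n$ planned steps of the phase, from left to right, into blocks of length $2m_j$ and a remainder.

Since the periods are fixed in advance, these blocks are determined at the start of the phase. By Lemma 8(b), a level-$j$ test carried out within such a block causes an alarm. So Lemma 9 applies to the blocks of each level, and the completely executed blocks of all levels contribute $O(\iota^2b_n)$.

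At most $\min\{t_i,2m_j\}$ further steps of period $i$ are executed. They contribute at most
$$2\varepsilon_j\min\{t_i,2m_j\}\le3\varphi(t_i),\qquad\text{where }\varphi(t):=\min\{t,\sqrt{Gt}\}.$$
Hence the regret of the phase is
$$O\Big(\iota^2b_n+\sum_i\varphi(t_i)\Big).\tag{4}$$

### 4.5 From the Estimated to the True Diameters

Let $d^*$ be the least power of two with $d^*\ge D$, and let $Q^*:=Q(d^*)$. Fix an epoch that meets $k$ periods, and set
$$X:=kQ^*+\sum_{i\text{ meeting the epoch}}\sqrt{\Lambda D_iSAT_i}.$$

*The cost of Step 1.* In a round with $2^u\ge kQ^*$, the procedure SURVEY$(d^*)$ is scheduled at least $k$ times. If that many runs take place, one of them lies within a single period and accepts. So no later round is started, and Step 1 takes at most $4\iota kQ^*$ steps. The accepted survey is part of Step 1, whence
$$G\le b_{n_0}\le Q(d)\le4\iota X.\tag{5}$$

*The phases.* We claim that every phase satisfies
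$$\sum_i\varphi(t_i)=O(\iota b_n+X),\tag{6}$$
and that every completed phase satisfies
$$b_n=O(\iota^2X).\tag{7}$$

Let $j$ be the least level with $b_j\ge8Q^*$. If $j>n$, then $\varphi(t_i)\le b_n<8Q^*$ for all $i$, and both claims hold. So let $j\le n$.

Call period $i$ *low* if $D_i\le d/8$. For the other periods $G\le8\Lambda D_iSA$, so that
$$\sum_{i\text{ not low}}\sqrt{Gt_i}=O(X).\tag{8}$$

Cut the low periods, as before, into blocks of length $4Q^*\le m_j$. Apply Lemma 8(c) with $d'$ the least power of two that is at least $D_i$. It shows that a level-$j$ test cannot finish, or take $2Q^*$ steps, within such a block without failing. By Lemma 9, the number $\tau$ of executed steps in low periods satisfies
$$\tau\le258\,\iota b_n/\varepsilon_j+4kQ^*.\tag{9}$$

Next, $\varphi(t)\le\varepsilon_jt+16Q^*$ for all $t$. For $j=0$ this is clear. For $j>0$ it follows from $\sqrt{Gt}\le\varepsilon_jt+b_j$ and $b_j<16Q^*$. Summing over the low periods and using (8) and (9) proves (6).

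Now let the phase be completed. There are three cases.

- If $\tau\le m_n/2$, then $b_n=\sqrt{Gm_n}=O(X)$ by (8).
- If $4kQ^*\ge m_n/4$, then $b_n\le m_n\le16X$.
- Otherwise (9) gives $m_n/4\le258\,\iota b_n/\varepsilon_j$, that is, $b_n\le1032\,\iota b_j$. Here $b_j\le\max\{G,16Q^*\}=O(\iota X)$ by (5).

This proves (7).

### 4.6 Completing the Proofs

By (5), (7) and $b_n=2b_{n-1}$, we have $b_n=O(\iota^2X)$ in every phase, completed or not. By (4) and (6), each of the at most $\iota$ phases of an epoch has regret $O(\iota^4X)$. Including Step 1, the regret of the epoch is $O(\iota^5X)$.

Each period meets at most two epochs, and $Q^*\le8\Lambda D^3S^6A^3$. Summing over the epochs proves Theorem 2.

For Corollary 3, the Cauchy–Schwarz inequality gives $\sum_i\sqrt{T_i}\le\sqrt{\ell T}$, and the assumption on $T$ gives $\ell D^3S^6A^3\le\sqrt{DSA\ell T}$. ∎

## 5. Checking an MDP (Proof of Theorem 4)

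For a function $h$ on the states, write $p_zh$ for its mean under $p_z$. We use two standard facts about the inequalities
$$\bar r(z)+p_zh\le h(s)+\rho\qquad\text{for all }z=(s,a).\tag{B}$$
If (B) holds for some $h$, then $\rho^*(M)\le\rho$. Conversely, the optimal bias satisfies (B) with $\rho=\rho^*(M)$ and can be shifted to take values in $[0,D(M)]$ (Puterman, 1994; Jaksch et al., 2010).

For fixed $h$, verifying (B) means testing one mean per pair, rather than a distribution on $S$ states. We will choose $h$ and a policy together, so that each pair is played often enough for the slack in its own inequality.

Let $\hat r$ and $\hat p$ be the mean rewards and transitions of $\hat M$, and let $\hat\rho^*:=\rho^*(\hat M)$. Set
$$\eta:=\frac\varepsilon{40},\qquad\kappa:=\frac\eta{SA},\qquad\lambda:=\frac\eta H,\qquad\alpha:=\frac\eta{100HSA}.$$
Then $\alpha$ is the closeness assumed in part (b), and $m\ge62\,\iota HSA/\eta^2$.

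### 5.1 The Policy

Among the probability distributions $\mu$ on pairs that satisfy
$$\sum_a\mu(s',a)=\sum_z\mu(z)\hat p_z(s')\quad\text{for all }s',$$
choose the maximizer of
$$\sum_z\mu(z)\hat r(z)+\kappa\sum_z\log\mu(z).$$
The uniformly random policy provides a strictly positive feasible point, so the maximizer is strictly positive. CHECK plays
$$\pi(a|s):=\mu(s,a)/\mu(s),\qquad\text{where }\mu(s):=\sum_a\mu(s,a).$$
In $\hat M$ this policy induces an irreducible chain on pairs, with stationary distribution $\mu$ and average reward $g:=\sum_z\mu(z)\hat r(z)\le\hat\rho^*$.

The Lagrange conditions provide a function $U$ and a number $\gamma$ with
$$\hat r(z)+\frac\kappa{\mu(z)}+\hat p_zU=U(s)+\gamma\qquad\text{for all }z=(s,a).\tag{10}$$
Averaging over $\mu$ gives $\gamma=g+\eta\le2$, and (B) gives $\hat\rho^*\le\gamma$.

Fix states $s\ne s'$. Let $\nu(z)$ be the expected number of plays of $z$ by a fastest policy from $s$ to $s'$ in $\hat M$. Summing (10) along its path and taking expectations yields
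$$\kappa\sum_z\frac{\nu(z)}{\mu(z)}+U(s')-U(s)\le2H.$$
So we may shift $U$ to take values in $[0,2H]$. The last inequality and (10) then show that
$$\sum_z\frac{\nu(z)}{\mu(z)}\le\frac{4H}\kappa\qquad\text{and}\qquad\frac1{\mu(z)}\le\frac{4H}\kappa\ \text{ for all }z.$$

### 5.2 Hitting Times

Let $w_z(z')$ be the expected number of steps that $\pi$ needs in $\hat M$ to get from pair $z'$ to pair $z$, with $w_z(z)=0$.

**Lemma 10** *For all pairs $z,z'$ we have $w_z(z')\le K:=12H/\kappa$.*

**Proof** We first bound hitting times between states, by the argument behind Thomson's principle for electrical networks. Fix $s\ne s'$, and let $u(x)$ be the probability that $\pi$, started in $x$, visits $s$ before $s'$. For $z=(x,a)$, set $c(z,x'):=\mu(z)\hat p_z(x')$. By stationarity,
$$\mathcal E:=\sum_{z,x'}c(z,x')\big(u(x)-u(x')\big)^2=2\sum_{z,x'}c(z,x')\,u(x)\big(u(x)-u(x')\big).$$
Since $u$ is harmonic outside $\{s,s'\}$ and $u(s')=0$, only $x=s$ contributes to the last sum. Thus $\mathcal E$ is $2\mu(s)$ times the probability that an excursion from $s$ visits $s'$. This equals $2/\Gamma$, where $\Gamma$ is the expected time from $s$ to $s'$ and back (Aldous and Fill, 2002, Corollary 2.8; reversibility is not required).

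Now run a fastest policy from $s$ to $s'$ and erase the loops of its path. Let $\theta(z,x')$ be the probability that the remaining path uses the transition $(z,x')$. Then
$$\theta(z,x')\le\nu(z)\hat p_z(x'),\qquad\sum_{x'}\theta(z,x')\le1,\qquad\sum_{z,x'}\theta(z,x')\big(u(x)-u(x')\big)=1.$$
By the Cauchy–Schwarz inequality, summing over transitions of positive probability,
$$1\le\mathcal E\sum_{z,x'}\frac{\theta(z,x')^2}{c(z,x')}\le\mathcal E\sum_z\frac{\nu(z)}{\mu(z)}\le\frac2\Gamma\cdot\frac{4H}\kappa.$$
Hence $\Gamma\le8H/\kappa$.

Finally let $z=(s,a)$. Consider the excursions from $s$ up to and including the first one that begins with $a$. By Wald's identity, their expected total length is $1/(\mu(s)\pi(a|s))=1/\mu(z)$. So the expected wait from state $s$ until $z$ is played is at most $1/\mu(z)-1$. Adding one step to leave $z'$ and the time to reach $s$ gives $w_z(z')\le8H/\kappa+1/\mu(z)\le K$. ∎

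### 5.3 The Test and the Proof of Part (a)

Set
$$f:=1+\lambda U\in[1,1+2\eta],\qquad\rho^\circ:=\gamma+19\eta\le\hat\rho^*+\varepsilon/2.$$
Let $z_t=(s_t,a_t)$ be the pair played at step $t$, and define the positive quantities
$$Y_t:=f(s_t)\Big(\frac1{f(s_{t+1})}+\lambda(\rho^\circ-r_t)\Big),\qquad E_z:=\prod_{t\le m:\ z_t=z}Y_t.$$
CHECK *passes* if $E_z\ge2^\iota$ for every pair $z$.

This is a test of (B) for the function $h:=-1/(\lambda f)$. Indeed, in any MDP $M$,
$$\mathbb E[Y_t\mid z_t=z]=1+\lambda f(s)\big(h(s)+\rho^\circ-\bar r(z)-p_zh\big).$$
If $\rho^*(M)>\hat\rho^*+\varepsilon$, then (B) with $\rho=\rho^\circ$ is violated at some pair $z$. For this pair, the partial products of $E_z$ form a nonnegative supermartingale starting at 1. Hence $\mathbb P\{E_z\ge2^\iota\}\le2^{-\iota}$, which proves (a).

### 5.4 The Proof of Part (b)

Let $M$ be $\alpha$-close to $\hat M$. We use the drift inequality of Appendix A twice.

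*Visit counts.* In $\hat M$, the formula for mean return times gives
$$\mathbb E[w_z(z_{t+1})\mid z_t]=w_z(z_t)-1+\frac{\mathbb 1\{z_t=z\}}{\mu(z)}.$$
In $M$, this holds up to an error of $\alpha K\le1/8$. Apply Lemma 11 with
$$h_t=w_z(z_t),\qquad y_t=1,\qquad x_t=\frac{\mathbb 1\{z_t=z\}}{\mu(z)}+\frac18,\qquad\beta=\frac18.$$
With probability at least $1-2^{-\iota}$, the number $N(z)$ of plays of $z$ satisfies
$$m\le\frac{N(z)}{\mu(z)}+\frac{3m}8+16K\iota.$$
Since $\eta\le1/40$, we have $16K\iota\le m/8$. Therefore $N(z)\ge\mu(z)m/2$.

*Passing the test.* Write $f':=f(s_{t+1})\le1.05$ and $x:=\rho^\circ-r_t\in[-1,2]$. We use $1/(1+v)\le1-v+2v^2$ for $v\ge-1/2$, together with $f'^2-1\le4.1\eta$ and $\lambda\le\eta$. This gives
$$\frac{f(s_t)}{Y_t}=\frac{f'}{1+\lambda f'x}\le f'-\lambda f'^2x+2\lambda^2f'^3x^2\le f'-\lambda x+18\lambda\eta.$$
The right-hand side is affine in $U(s_{t+1})$ and $r_t$, so no variance term appears. This is the reason for testing $h$ instead of $U$.

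By (10) and $\alpha(1+2H)\le\eta$,
$$f(s)\,\mathbb E[1/Y_t\mid z_t=z]\le1+\lambda\big(p_zU+\bar r(z)-\rho^\circ+18\eta\big)\le f(s)-\frac{\lambda\kappa}{\mu(z)}.$$
Since $f\le2$, it follows that $\mathbb E[1/Y_t\mid z_t=z]\le\exp(-\lambda\kappa/(2\mu(z)))$. Consequently,
$$E_z^{-1}\exp\Big(\frac{N(z)\lambda\kappa}{2\mu(z)}\Big)$$
is the final value of a nonnegative supermartingale starting at 1. It is at most $2^\iota$ with probability at least $1-2^{-\iota}$. Together with the bound on $N(z)$, this gives
$$E_z\ge2^{-\iota}e^{m\lambda\kappa/4}\ge2^{-\iota}e^{15\iota}\ge2^\iota.$$

*Rewards.* The function
$$W(s,a):=U(s)+\kappa\sum_zw_z(s,a)$$
takes values in $[0,B]$, where $B:=14HSA$. Adding the equations for the $w_z$, weighted by $\kappa$, to (10) shows that in $\hat M$
$$\mathbb E[r_t+W(z_{t+1})\mid z_t]=W(z_t)+g.$$
In $M$, this holds up to an error of $\alpha(1+B)\le\eta$. Apply Lemma 11 with $h_t=B-W(z_t)$, $y_t=g-r_t$ and $x_t=\beta=\eta$. Since $\hat\rho^*\le g+\eta$, with probability at least $1-2^{-\iota}$ we obtain, for all $k\le m$,
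$$\sum_{t\le k}(\hat\rho^*-r_t)\le4\eta m+\frac{28\,\iota HSA}\eta\le5\eta m\le\varepsilon m.$$

A union bound over the $2SA+1$ events proves (b). ∎

## 6. The Lower Bound (Proof of Theorem 5)

We use Theorem 5 of Jaksch et al. (2010). It states that for $S,A\ge10$, $D\ge20\log_AS$, $T\ge DSA$ and any randomized algorithm, there is an MDP of diameter at most $D$ in which the expected regret after $T$ steps is $\Omega(\sqrt{DSAT})$ from every initial state.

Given a learner, we choose the $M_i$ one after the other. Once $M_1,\dots,M_{i-1}$ are fixed, so is the distribution of the history before period $i$. Define an algorithm for fixed MDPs as follows. On seeing its initial state $s$, it draws such a history conditionally on ending in $s$, and then imitates the learner. If $s$ has probability zero, it acts arbitrarily.

Let $M_i$ be the MDP that the quoted theorem provides for this algorithm and the parameters $D_i,T_i$. The learner's expected regret in period $i$ is then $\Omega(\sqrt{D_iSAT_i})$, whatever is chosen later. Summing over $i$ proves the theorem. ∎

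## 7. Open Problems

The additive term of Theorem 2 comes from estimating a whole model in 1-norm, and we have not tried to optimize it. Removing it altogether would, for $\ell=1$, give optimal regret in a fixed MDP for all $T\ge DSA$. To our knowledge this is open. Theorem 4 shows that the cost $DSA$ suffices for checking a model, but does not say how to learn a good policy at that cost.

Our analysis uses that the periods are fixed in advance. It would be interesting to know the optimal dependence on $D,S,A$ when the changes may react to the learner and $\ell$ is known. The same question arises for gradual changes, where the tolerance in Theorem 4(b) may be useful.

## Appendix A. A Drift Inequality

**Lemma 11** *Let $(\mathcal F_t)$ be a filtration, let $B,\iota\ge1$, and let $\beta\in(0,1/2]$. Let $h_t\in[0,B]$ and $x_t\ge0$ be $\mathcal F_t$-measurable, and let $y_t\in[-1,1]$ be $\mathcal F_{t+1}$-measurable. Suppose that*
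$$\mathbb E[y_t+h_{t+1}\mid\mathcal F_t]\le h_t+x_t.$$
*Then with probability at least $1-2^{-\iota}$, for all $k$,*
$$\sum_{t\le k}y_t\le\sum_{t\le k}x_t+2\beta k+\frac{2B\iota}\beta.$$

**Proof** Let $\sigma:=\beta/B$ and $f_t:=1+\sigma h_t\in[1,1+\beta]$. For $v:=\sigma y_t/f_{t+1}$ we have $|v|\le1/2$, and hence
$$\log(1+v)\ge v-v^2\ge\sigma(y_t-2\beta).$$
Thus $f_{t+1}e^{\sigma(y_t-2\beta)}\le f_{t+1}+\sigma y_t$. The conditional expectation of the right-hand side is at most $f_t+\sigma x_t\le f_te^{\sigma x_t}$. Therefore
$$f_{k+1}\exp\Big(\sigma\sum_{t\le k}(y_t-x_t-2\beta)\Big)$$
is a nonnegative supermartingale with initial value at most 2. By the maximal inequality, it stays below $2^{\iota+1}\le e^{2\iota}$ with probability at least $1-2^{-\iota}$. ∎

## Appendix B. Technical Details for Section 3

We begin with two observations.

*Close MDPs.* Let two MDPs be $\alpha$-close, and let the first have diameter at most $H$, where $\alpha H\le1/2$. Take its fastest policy to some target, with expected hitting times $h\in[0,H]$. In the second MDP, this policy decreases $h$ by at least $1/2$ per step in expectation until the target is reached. So it needs at most $2H$ steps on average.

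In particular, let $D(\hat M)\le2d$ and let $M$ be $\alpha(d)$-close to $\hat M$. Then $D(M)\le4d$. By Markov's inequality, applied to $\iota$ stretches of $8d$ steps, a trip in $M$ fails with probability at most $2^{-\iota}$. Applying (B) in both directions also gives
$$|\rho^*(M)-\rho^*(\hat M)|\le\alpha(d)(1+4d)\le\frac1{2S}.\tag{11}$$

*Negative regret.* Let $D(M)\le H$. Apply Lemma 11 to the optimal bias, with $y_t=r_t-\rho^*(M)$, $x_t=0$ and $\beta=\min\{1/2,\sqrt{H\iota/m}\}$. Take a union bound over the starting times. It follows that, with high probability, any algorithm running for $m$ steps has regret at least
$$-4\sqrt{H\iota m}-4H\iota$$
on every time interval.

### B.1 Proof of Lemma 6

Zamir et al. (2026, Theorem 3.5 and Lemma 3.2) prove the following for weakly communicating MDPs with known deterministic rewards. Given $m$, $\delta'$, and a number $H'$ that is at least twice the span of the optimal bias, their algorithm has regret $O(\sqrt{H'SAm}+H'S^2A)$ after $m$ steps with probability at least $1-\delta'$, up to a factor polylogarithmic in $S,A,m,1/\delta'$.

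To handle unknown random rewards, append to the state a bit $b$ that equals 1 with probability equal to the last reward, and declare $b$ to be the reward. The new MDP has $2S$ states and the same optimal average reward. It is weakly communicating, since the states that can be entered all communicate. Up to a constant, its optimal bias at $(s,b)$ is $b$ plus the optimal bias of $M$ at $s$. We may therefore take $H'=2(H+1)$ and $\delta'=2^{-\iota}$.

By the Azuma–Hoeffding inequality, the sums of the bits and of the rewards differ by $O(\sqrt{\iota m})$ with high probability. This bounds the regret after $m$ steps from above. The observation on negative regret, applied to final and to initial intervals, gives the upper and lower bounds at all times. ∎

### B.2 Proof of Lemma 7

We may assume that the first $N$ outcomes of each pair are drawn in advance. Their empirical transition distribution has 1-norm error above $\alpha(d)$ with probability at most $2^Se^{-N\alpha(d)^2/2}\le2^{-\iota}$ (Weissman et al., 2003). Hoeffding's inequality gives the same bound for the mean reward. So with high probability $\hat M$ is $\alpha(d)$-close to $M$ whenever it is formed. Acceptance then implies $D(M)\le4d$.

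Now let $D(M)\le d$. The artificial rewards have optimal average at least $1/(d+1)\ge1/(2d)$. Each run of LEARN has length $m=\Lambda d^3S^5A^2$. For large $C$, the bound of Lemma 6 is at most $m/(4d)$, and $m/(4d)\ge N$. Thus $\hat M$ is formed, and $D(\hat M)\le2d$ by the observation on close MDPs. ∎

### B.3 Proof of Lemma 8

We have $\sqrt{dSAm_j}=b_j/\sqrt\Lambda$, and $dS^2A\le b_j/\Lambda$ for $j\ge n_0$. For large $C$ it follows that
$$c\,\iota^c\big(\sqrt{2RSAm_j}+2RS^2A\big)\le b_j/8\qquad\text{for }j\ge n_0.\tag{12}$$
Likewise, the trips of Part 2 take at most $2S^2\iota R\le b_j/8$ steps, Part 3 takes at most $R\le b_j/4$ steps, and $m_j/4$ meets the length requirement of Theorem 4. Since $Q(2d')=8Q(d')$, Part 1 takes at most $b_j/4$ steps. The whole test therefore takes at most $m_j$ steps.

(a) Since $D(M)>d/2\ge4d'$, no survey accepts. No trip fails, by the observation on close MDPs.

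If $j<n_0$, then $\varepsilon_j>1/S$, so $\alpha(d)$ is small enough for Theorem 4(b). Hence CHECK passes. By (11), the report is within $\varepsilon_j/2$ of $\rho^*(M)$, and the regret of Part 2 never exceeds $\varepsilon_jm_j/4=b_j/4$.

If $j\ge n_0$, the same two conclusions follow from Lemma 6 and (12), because $D(M)\le4d\le2R$.

Adding the lengths of Parts 1 and 3 bounds the regret from above by $b_j$. The lower bound $-b_j$ follows from the observation on negative regret with $H=4d$.

(b) For $j<n_0$ this is Theorem 4(a). For $j\ge n_0$ and $D(M)\le2R$ it follows from Lemma 6 and (12).

In the remaining case $D(M)>2R$. Then there are states $s,s'$ such that a trip from $s$ to $s'$ succeeds with probability less than $1/2$. Otherwise, repeating trips would reach every target within $2R$ steps on average. The test has to complete $\iota$ trips from $s$ to $s'$, so it fails with probability at least $1-2^{-\iota}$.

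(c) Unless the test has failed earlier, SURVEY$(d')$ is completed within its first $2Q(d')$ steps. It accepts by Lemma 7. ∎

## References

N. Abe and P. M. Long. Associative reinforcement learning using linear probabilistic concepts. In *ICML*, 1999.

D. Aldous and J. A. Fill. *Reversible Markov Chains and Random Walks on Graphs*. Monograph, 2002.

P. Auer, P. Gajane, and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. In *COLT*, 2019.

V. Boone and Z. Zhang. Achieving tractable minimax optimal regret in average reward MDPs. In *NeurIPS*, 2024.

Y. Chen, C.-W. Lee, H. Luo, and C.-Y. Wei. A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. In *COLT*, 2019.

W. C. Cheung, D. Simchi-Levi, and R. Zhu. Reinforcement learning for non-stationary Markov decision processes: The blessing of (more) optimism. In *ICML*, 2020.

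P. Gajane, R. Ortner, and P. Auer. A sliding-window algorithm for Markov decision processes with arbitrarily changing rewards and transitions. arXiv:1805.10066, 2018.

A. Gerogiannis, Y.-H. Huang, and V. V. Veeravalli. DARLING: Detection augmented reinforcement learning with non-stationary guarantees. arXiv:2604.16684, 2026.

T. Jaksch, R. Ortner, and P. Auer. Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.*, 11:1563–1600, 2010.

C.-W. Lee, H. Luo, C.-Y. Wei, and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In *NeurIPS*, 2020.

R. Ortner, P. Gajane, and P. Auer. Variational regret bounds for reinforcement learning. In *UAI*, 2019.

M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

J. Suk and S. Kpotufe. Tracking most significant arm switches in bandits. In *COLT*, 2022.

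J. Tarbouriech, M. Pirotta, M. Valko, and A. Lazaric. A provably efficient sample collection strategy for reinforcement learning. In *NeurIPS*, 2021.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *J. R. Stat. Soc. Ser. B*, 86:1–27, 2024.

C.-Y. Wei and H. Luo. Non-stationary reinforcement learning without prior knowledge: An optimal black-box approach. In *COLT*, 2021.

T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. Weinberger. Inequalities for the L1 deviation of the empirical distribution. Technical Report HPL-2003-97, HP Laboratories, 2003.

G. Zamir, M. Zurek, and Y. Chen. Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926, 2026.

Z. Zhang and X. Ji. Regret minimization for reinforcement learning by evaluating the optimal bias function. In *NeurIPS*, 2019.
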